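\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cN}{\mathcal N}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\diag}{diag}

\title{How much does the queue save?\\
Sharp limits of Implicit Diffusion on Gaussian models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
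\maketitle

\begin{abstract}
Implicit Diffusion finetunes a $T$-step denoising sampler by advancing a queue of $T$ partial samples in parallel. It updates the parameter $T$ times more often than a nested loop. We ask how much sooner it can reach the optimum, with any optimizer that sees only the queue's gradient estimates. We answer this for Gaussian models with exact scores, covariance at most the identity, and concave quadratic rewards. On a uniform time grid with a sufficiently large logarithmic horizon, the best worst-case speed-up is $T^{2/3}$, up to logarithmic factors. If the estimates are accurate to $b$ bits, with $b$ at least logarithmic, it is $\min(T^{2/3},b^2)$. With finite batches and bounded iterates, it is at most polylogarithmic in the batch size and the problem parameters. The lower bounds use models in which the last denoising steps cancel in the reward. A Chebyshev rational function produces both these models and the matching optimizer.
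\end{abstract}

\section{INTRODUCTION}
\label{sec:intro}

Reward finetuning of a denoising diffusion model \citep{ho2020,clark2024} is usually done in a nested loop, where each gradient waits for $T$ sequential denoising steps. \citet{marion2025} remove the wait with a \emph{queuing trick}. Their algorithm, Implicit Diffusion, stores one partial sample at each noise level. In each round, all samples advance by one step in parallel. The finished sample yields a gradient estimate, which is passed to gradient descent or to any other optimizer. Thus $K$ updates take $K$ rounds instead of $KT$.

These updates are biased, since each sample has been produced by $T$ different parameters. It is therefore unclear how much of the factor $T$ remains when cost is measured at a fixed accuracy. \citet[Section~4.3]{marion2025} prove convergence for a one-dimensional Gaussian of unit variance with a quadratic reward, and leave other models open.

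General results on stale gradients do not settle the question. A fixed delay multiplies the complexity of quadratic minimization by the length of the delay \citep{arjevani2020}, and pipelining does not help for worst-case smooth compositions \citep{colin2019}. But the queue has no such dead time. Its last denoising step uses the newest parameter, and an exact score prescribes how much each step matters. In the unit-variance example, a suitable optimizer does gain a factor of order $T$ (Example~\ref{ex:isotropic}).

We study the same example in higher dimension, where the variances can differ. Directions of different variance respond to a parameter change at different speeds, and a reward can combine them so that their early responses cancel. We determine how long this cancellation can last.

\paragraph{Main Contributions.} All results concern Gaussian models with exact scores and concave quadratic rewards, and optimizers that see only the queue's gradient estimates. In this summary the covariance is at most the identity and the time horizon is logarithmic.
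\begin{itemize}[topsep=2pt,itemsep=2pt,leftmargin=12pt]
\item[-] We prove a \textbf{lower bound for every optimizer}, including randomized ones, in terms of the noise schedule (Theorem~\ref{thm:lower}). On a uniform grid, it limits the speed-up to $T^{2/3}$ up to logarithms.
\item[-] We give an \textbf{optimizer that attains this bound} up to logarithms, on a uniform grid with a long enough horizon (Theorem~\ref{thm:upper}). With $b$ accurate bits, $b$ at least logarithmic, the two bounds match at $\min(T^{2/3},b^2)$ (Corollary~\ref{cor:main}).
\item[-] On a uniform grid, we show that \textbf{finite batches} allow only a polylogarithmic speed-up when the iterates are bounded (Theorem~\ref{thm:batch}). Linear methods with \textbf{fixed coefficients} improve the asymptotic rate by at most a logarithmic factor, already in dimension two (Theorem~\ref{thm:lti}).
\end{itemize}
Appendix~\ref{apx:related} discusses earlier work and the origin of the tools we use.

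\paragraph{Notation.} We write $\|\cdot\|$ for the Euclidean and operator norms, and $\lesssim$ for inequality up to an absolute constant. Scalar functions act on symmetric matrices through their eigenvalues. Throughout, $\Lambda\ge1$ is a variance bound, $\kappa\ge400$ a condition number, $\varepsilon\in(0,1/8]$ an accuracy, and $\lambda:=\ln(\kappa/\varepsilon)$.

\section{PROBLEM PRESENTATION}
\label{sec:problem}

\subsection{Gaussian models and their sampler}

For $\theta\in\R^p$, start the process $\mathrm dX_t=-X_t\,\mathrm dt+\sqrt2\,\mathrm dB_t$ from $\cN(A\theta,S)$ on $\R^d$. Its score at time $t>0$ is
\[
s_\theta(x,t)=-e^{2t}\big(S+(e^{2t}-1)I\big)^{-1}(x-e^{-t}A\theta)\,.
\]
A \emph{schedule} is a sequence $0=t_0<\dots<t_T=\tau$, and $\tau$ is its \emph{horizon}. We write $h_j:=t_j-t_{j-1}$, and $u_j:=e^{2t_j}-1$ for the noise-to-signal ratio. The \emph{uniform grid} has $h_j=h:=\tau/T$. The ancestral sampler draws $Y_T\sim\cN(0,I)$ and iterates
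\begin{equation}\label{eq:sampler}
Y_{j-1}=e^{h_j}\big(Y_j+(1-e^{-2h_j})s_\theta(Y_j,t_j)\big)+\sqrt{1-e^{-2h_j}}\,\xi_j\,,\qquad j=T,\dots,1\,,
\end{equation}
with independent standard Gaussian $\xi_j$. Step $1$ is thus the last one. We denote the law of $Y_0$ by $\pi^\star(\theta)$.

\begin{definition}[Instances]\label{def:instance}
An \emph{instance} consists of dimensions $d$ and $p$, matrices with $\|A\|\le1$ and $0\preceq S\preceq\Lambda I$, and a reward $R(x)=\langle c,x\rangle-\frac12\langle x,Hx\rangle$ with $0\preceq H\preceq I$. We require that the quadratic loss $\ell(\theta):=-\E_{\pi^\star(\theta)}[R]$ satisfy $\nabla^2\ell\succeq I/\kappa$, and denote its minimizer by $\theta^\star$.
\end{definition}

Up to the scale of the reward, the model of \citet[Section~4.3]{marion2025} is the case $d=p=1$ and $A=S=1$.

\subsection{Optimizing with the queue}

We follow Algorithm~3 of \citet{marion2025} with a queue of length $T$. The sample that leaves the queue at round $k\ge0$ has undergone step $j$ of \eqref{eq:sampler} with the parameter $\theta_{k-j}$. The queue is initially filled using the pretrained parameter, which we take as the origin: $\theta_k=0$ for $k\le0$. Set
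\[
w_0(s):=0\,,\qquad w_j(s):=\frac{u_j}{u_j+s}\quad(j\ge1)\,.
\]

\begin{lemma}\label{lem:response}
The sample that leaves at round $k$ is Gaussian. Its covariance is a function of $S$ and of the schedule alone, and its mean is
\begin{equation}\label{eq:response}
y_k=\sum_{j=1}^T\big(w_j(S)-w_{j-1}(S)\big)A\,\theta_{k-j}\,.
\end{equation}
\end{lemma}
\begin{proof}
The recursion \eqref{eq:sampler} is affine, and $A\theta$ enters only its constant term. The rescaled means $\mu_j=e^{t_j}\E Y_j$ satisfy
\[
\mu_{j-1}=\varphi_j(S)\mu_j+(I-\varphi_j(S))A\theta_{k-j}\,,\qquad \varphi_j(s)=\frac{s+u_{j-1}}{s+u_j}\,,\qquad\mu_T=0\,.
\]
Since $\varphi_1\cdots\varphi_j=1-w_j$, unrolling gives \eqref{eq:response}.
\end{proof}

The Jacobian of the sampler with respect to $\theta$ is therefore $J:=w_T(S)A$, and $\nabla^2\ell=J^\top HJ\preceq I$. Backpropagating the reward from a distribution $\pi$ gives $\Gamma(\pi,\theta)=-J^\top\E_\pi[\nabla R]$. The gradient estimate at round $k$ is thus
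\begin{equation}\label{eq:gradient}
g_k=J^\top(Hy_k-c)\,.
\end{equation}

\begin{definition}[Optimizers and feedback]\label{def:optimizer}
An \emph{optimizer} chooses $\theta_{k+1}$ as a measurable function of a random seed and of the feedback $\hat g_0,\dots,\hat g_k$. It knows $p,\Lambda,\kappa,\varepsilon$, the schedule and the type of feedback. We consider two types.
\begin{itemize}[topsep=2pt,itemsep=2pt,leftmargin=12pt]
\item[-] \emph{Precision $b\in\{1,2,\dots,\infty\}$.} An adversary chooses $\hat g_k$ subject to $\|\hat g_k-g_k\|\le2^{-b}\max_{i\le k}\|\theta_i\|$. The case $b=\infty$ is exact feedback.
\item[-] \emph{Batches of size $B$.} In \eqref{eq:gradient}, $y_k$ is replaced by the average of $B$ samples. All samples, within and across rounds, are driven by independent noise.
\end{itemize}
The optimizer \emph{solves} an instance in $K$ rounds if $\|\theta_K-\theta^\star\|\le\varepsilon\|\theta^\star\|$ with probability at least $1/2$. We let $K^\star(b)$ be the least $K$ for which one optimizer solves all instances at precision $b$, against every adversary.
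\end{definition}

A nested loop spends $T$ rounds per gradient, and accelerated methods need of order $\sqrt\kappa\ln(1/\varepsilon)$ gradients \citep{nemirovski1983}. We therefore call $T\sqrt\kappa\ln(1/\varepsilon)/K$ the \emph{speed-up} of an optimizer that takes $K$ rounds.

\begin{example}[Full speed-up for one known variance]\label{ex:isotropic}
Let $S=I$ be known and the feedback be exact. The weights in \eqref{eq:response} are then known scalars, and the first is positive. Given any $\vartheta$, the optimizer can choose $\theta_k$ so that $y_{k+1}=J\vartheta$, and then $g_{k+1}=\nabla\ell(\vartheta)$. It obtains an exact gradient every two rounds, so the speed-up is of order $T$.
\end{example}

\section{METHODS}
\label{sec:methods}

\subsection{Overview}

Suppose that the parameter jumps once and then stays fixed. After $j$ rounds, a direction of variance $s$ has completed a fraction $w_j(s)$ of the jump. An optimizer can avoid waiting if it has weights $a_j$ such that
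\begin{equation}\label{eq:primal}
\sum_{j\le n}a_jw_j(s)\approx1\qquad\text{for all }s\in[0,\Lambda]\,,
\end{equation}
because it can then predict the final gradient from $n$ rounds of feedback. The obstruction to \eqref{eq:primal} is a set of variances $s_i$ and signed weights $\nu_i$ with
\begin{equation}\label{eq:dual}
\sum_i\nu_i=1\,,\qquad\sum_i|\nu_i|\lesssim1\,,\qquad\sum_i\nu_iw_j(s_i)=0\quad\text{for all }j\le n\,.
\end{equation}
A reward that combines directions with these weights is blind to the last $n$ steps. The bound on $\sum_i|\nu_i|$ ensures that this costs only a constant factor in the condition number.

One rational function, with poles at the points $-u_j$, solves both problems (Appendix~\ref{apx:rational}). The transition between them occurs when the sum of the last $n$ noise levels $\sqrt{u_j}$ reaches the scale $\sqrt\Lambda$ of the data. Near the end of the uniform grid $u_j\approx2jh$, which gives $n\approx(\Lambda/h)^{1/3}$.

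\subsection{Extrapolated heavy ball}

The weights in \eqref{eq:primal} can grow exponentially with their number. At finite precision we therefore use only $m\lesssim b$ readings, taken $r$ rounds apart. On the uniform grid, set
\begin{equation}\label{eq:tuning}
X:=\frac{36\lambda^2\Lambda}{h}\,,\qquad m:=\min\big(\lceil X^{1/3}\rceil,\lfloor b/24\rfloor\big)\,,\qquad r:=\lceil X/m^3\rceil\,,\qquad n:=mr\,.
\end{equation}
With $x_j:=\sqrt{u_{jr}/(\Lambda+u_{jr})}$ and $G:=2\sum_{j=1}^m\artanh x_j$, the weights are
\begin{equation}\label{eq:weights}
a_j:=\frac{2(1+u_{jr}/\Lambda)}{\cosh G}\prod_{i\ne j}\frac{x_j+x_i}{x_j-x_i}\,,\qquad j=1,\dots,m\,.
\end{equation}
Algorithm~\ref{alg:main} passes the predicted gradients to the heavy ball method \citep{polyak1964}. The response to an old jump stops after exactly $T$ rounds, and the offset $o$ keeps that moment outside the window of readings.

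\begin{algorithm}[ht]
\caption{Extrapolated heavy ball, as an optimizer for the queue}\label{alg:main}
\begin{algorithmic}
\STATE $L\gets2n+1$, \ $N\gets\lceil\sqrt\kappa\,\lambda\rceil$, \ $\rho\gets(\sqrt\kappa-1)/(\sqrt\kappa+1)$, \ $\vartheta_{-1}\gets0$, \ $\vartheta_0\gets0$
\STATE $o\gets T\bmod L$ if this remainder is less than $n$, and $o\gets0$ otherwise
\FOR{$i\in\{0,\dots,N-1\}$}
\STATE use $\theta_k=\vartheta_i$ in all rounds $iL\le k<(i+1)L$
\STATE $\bar g_i\gets\sum_{j=1}^ma_j\,\hat g_{iL+o+jr}$
\STATE $\vartheta_{i+1}\gets\vartheta_i-(1+\rho)^2\bar g_i+\rho^2(\vartheta_i-\vartheta_{i-1})$
\ENDFOR
\RETURN $\theta_{NL}=\vartheta_N$
\end{algorithmic}
\end{algorithm}

\section{THEORETICAL ANALYSIS}
\label{sec:theory}

We first bound $K^\star(b)$ from both sides, then turn to finite batches and to fixed coefficients. All proofs are in Appendix~\ref{apx:proofs}.

\subsection{Lower bound for every optimizer}

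\begin{theorem}\label{thm:lower}
Consider any schedule with $u_T\ge4\Lambda$. If $n\in\{0,\dots,T\}$ satisfies
\begin{equation}\label{eq:blind}
16\min(n,b)^2\,u_n\le\Lambda\,,
\end{equation}
then
\[
K^\star(b)\ge\frac{n+2}{20}\sqrt\kappa\,\ln(1/\varepsilon)\,.
\]
\end{theorem}

The assumption $u_T\ge4\Lambda$ says that sampling starts at a level where noise dominates the data. The proof uses \eqref{eq:dual} to turn the queue into a gradient oracle with delay $n$. The cancellation is exact when $b\ge n$, and otherwise leaves a remainder below the precision. The matrices $A$ and $S$ are fixed in advance and may be shown to the optimizer. Only the reward is hidden.

\begin{example}[Cosine schedule]
Take $\Lambda=1$, $T\ge3$ and $u_j=\tan^2\frac{\pi j}{2T+2}$, a version without offset of the schedule of \citet{nichol2021}. For $n\le T/2$ we have $u_n\le4n^2/T^2$, so \eqref{eq:blind} holds for $n\le\max(\sqrt{T/8},\,T/(8b))$. The speed-up is at most a constant times $\min(\sqrt T,b)$.
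\end{example}

\subsection{Matching upper bound on the uniform grid}

Define the \emph{effective delay}
\[
D(\Lambda):=\Big(\frac\Lambda h\Big)^{1/3}+\frac{\Lambda}{hb^2}\,.
\]

\begin{theorem}\label{thm:upper}
Consider the uniform grid with $\tau\ge2\lambda+\ln\Lambda$ and $10^5hD(\lambda^2\Lambda)\le1$. At precision $b$, Algorithm~\ref{alg:main} solves every instance in $K\lesssim D(\lambda^2\Lambda)\sqrt\kappa\,\lambda$ rounds.
\end{theorem}

The difficulty is that many earlier jumps are still travelling through the queue when the readings are taken. We show that the remaining response to an old jump is a multiple of the response to a new jump at another variance in $[0,\Lambda]$. The same weights therefore extrapolate all jumps at once.

\begin{corollary}\label{cor:main}
On the uniform grid with $\tau\ge2\lambda+\ln\Lambda$, and for $b\ge5\lambda$,
\[
\min\big(D(\Lambda),T/\tau\big)\sqrt\kappa\,\ln(1/\varepsilon)\;\lesssim\;K^\star(b)\;\lesssim\;\min\big(\tau D(\lambda^2\Lambda),T\big)\sqrt\kappa\,\lambda\,.
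\]
Hence, up to factors polynomial in $\tau$, the best worst-case speed-up is
\[
\max\Big(1,\ \min\Big(\frac{T^{2/3}}{\Lambda^{1/3}},\ \frac{b^2}{\Lambda}\Big)\Big)\,.
\]
\end{corollary}

For $\tau=2\lambda+\ln\Lambda$ these factors are logarithmic in $\kappa\Lambda/\varepsilon$. They do not depend on $T$, so $K^\star(\infty)$ is of exact order $T^{1/3}$ when the grid is refined and everything else is fixed. Precision helps until $b$ is of order $(\Lambda T)^{1/3}$. For variances of order $T^2$, even exact feedback gains at most a power of $\tau$.

\subsection{Finite batches}

Sampling noise is not adversarial, but it hides the remainder of the cancellation just as well. For the lower bound, a batch of size $B$ acts like a precision of order $\ln B$.

\begin{theorem}\label{thm:batch}
There is an absolute constant $C$ with the following property. Consider the uniform grid with $u_T\ge4\Lambda$, batches of size $B$, and an optimizer whose iterates have norm at most $\varrho$, where $\varrho\ge1$. If it solves in $K$ rounds all instances with $1/\kappa\le\|\theta^\star\|\le1$ and $d,p\le(\kappa T/\varepsilon)^C$, then
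\[
K\gtrsim\frac{T\sqrt\kappa\,\ln(1/\varepsilon)}{\tau\,\ln^2(2\varrho BKT)}\,.
\]
\end{theorem}

The limits on the dimension and on $\|\theta^\star\|$ do not involve $B$, so the bound is not caused by a shortage of samples. With $\kappa,\varepsilon,\tau,\varrho$ fixed, a speed-up of $T^\alpha$ for any $\alpha>0$ requires batches of size $\exp(\Omega(T^{\alpha/2}))$.

\subsection{Optimizers with fixed coefficients}

We say that an optimizer has \emph{fixed coefficients} if it satisfies
\begin{equation}\label{eq:lti}
\theta_k+\sum_{i\ge1}\big(\mathsf p_i\theta_{k-i}+\mathsf q_ig_{k-i}\big)=0\qquad(k\ge1)
\end{equation}
with finitely many nonzero scalars $\mathsf p_i,\mathsf q_i$, where $g_k:=0$ for $k<0$. This covers gradient descent, momentum and optimistic methods with constant hyperparameters, however they are tuned to $T,\tau$ and $\kappa$.

\begin{theorem}\label{thm:lti}
Consider the uniform grid with $\tau\ge2$ and $h\le1/4$, and exact feedback. Suppose that an optimizer with fixed coefficients satisfies $\limsup_k|\theta_k-\theta^\star|^{1/k}\le\rho$ on all instances with $p=1$, $d=2$ and $S\preceq I$. Then
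\[
\rho\ge1-\frac{48\,\tau}{T\sqrt\kappa}\,.
\]
\end{theorem}

The accelerated nested loop has rate $1-\Theta(1/(T\sqrt\kappa))$ per round, so such optimizers gain at most a factor of order $\tau$ asymptotically. The proof finds a zero of the queue's transfer function within $3h$ of the point $1$, then applies the gain margin argument of \citet{tannenbaum1980}.

\paragraph{Limitations.} These are worst-case results, and a given reward may benefit more from the queue. The upper bound relies on Gaussian models and quadratic rewards, and its best speed-up needs very high precision. We do not know whether the bound for the cosine schedule is attained. The lower bounds do not cover methods that evaluate the reward elsewhere than at the output of the queue. They do treat backpropagation as free, which can only favor the queue.

\newpage
\appendix
\begin{center}\Large\textbf{APPENDIX}\end{center}

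\paragraph{Organization of the Appendix.} Section~\ref{apx:rational} constructs the weights sought in \eqref{eq:primal} and \eqref{eq:dual}. Section~\ref{apx:proofs} uses them to prove the results of Section~\ref{sec:theory}. Section~\ref{apx:related} reviews related work.

\section{CANCELLATION AND EXTRAPOLATION}
\label{apx:rational}

\subsection{A Chebyshev rational function}

The following construction is classical \citep[see][]{borwein1995}.

\begin{lemma}\label{lem:cheb}
Let $m\ge1$, $0\le s_0<\Lambda$, and $v_1,\dots,v_m\ge0$ with $s_0+v_j>0$. Set
\[
x_j:=\sqrt{\frac{s_0+v_j}{\Lambda+v_j}}\,,\qquad G:=2\sum_{j=1}^m\artanh x_j=2\sum_{j=1}^m\arsinh\sqrt{\frac{s_0+v_j}{\Lambda-s_0}}\,,
\]
and define
\begin{equation}\label{eq:F}
F(s):=\frac{\prod_j(x-x_j)^2+\prod_j(x+x_j)^2}{2\prod_j(x^2-x_j^2)}\,,\qquad\text{where }x^2=\frac{s-s_0}{s-\Lambda}\,.
\end{equation}
Then $F(s)=P(s)/\prod_j(s+v_j)$, where $P$ is a real polynomial of degree $m$ with leading coefficient $\cosh G$. Moreover, $|F|\le1$ on $[s_0,\Lambda]$, and there are points $s_0<s_1<\dots<s_m=\Lambda$ with $F(s_i)=(-1)^{m-i}$.
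\end{lemma}
\begin{proof}
The numerator of \eqref{eq:F} is a polynomial of degree $m$ in $x^2$, and
\begin{equation}\label{eq:factor}
x^2-x_j^2=\frac{(\Lambda-s_0)(s+v_j)}{(s-\Lambda)(\Lambda+v_j)}\,.
\end{equation}
This gives the stated form with $\deg P\le m$. Next, $F=\frac12(\mathcal B+1/\mathcal B)$ for $\mathcal B=\prod_j\frac{x-x_j}{x+x_j}$. At $s=\infty$ we may take $x=1$, where $\mathcal B=e^{-G}$, so $F(\infty)=\cosh G$. As $s$ increases from $s_0$ to $\Lambda$, we have $x=\mathrm iy$ with $y$ increasing from $0$ to $\infty$. There $|\mathcal B|=1$ and $F=\cos\big(2\sum_j\arctan(x_j/y)\big)$. The argument of the cosine decreases from $m\pi$ to $0$.
\end{proof}

\subsection{Weights that cancel the last steps}

\begin{lemma}\label{lem:cancel}
Assume \eqref{eq:blind}, and let $m=\min(n,b)$. There are $s_0,\dots,s_m\in(0,\Lambda]$ and $\nu\in\R^{m+1}$ with $\sum_i\nu_i=1$ and $\|\nu\|_1\le4/3$ such that the numbers $\omega_j:=\sum_i\nu_iw_j(s_i)$ satisfy
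\[
\sum_{j=1}^n|\omega_j-\omega_{j-1}|\le2^{-b-1}\,.
\]
\end{lemma}
\begin{proof}
For $n=0$, take $s_0=\Lambda$ and $\nu_0=1$. Otherwise apply Lemma~\ref{lem:cheb} with $s_0=u_n$, choosing $v_j=u_j$ if $n\le b$ and $v_j=0$ if $n>b$. Define
\[
\nu_i:=\frac{\prod_{j=1}^m(s_i+v_j)}{\prod_{l\ne i}(s_i-s_l)}\,,\qquad i=0,\dots,m\,.
\]
By Lagrange interpolation, $\sum_if(s_i)/\prod_{l\ne i}(s_i-s_l)$ is the coefficient of $s^m$ in $f$, for any polynomial $f$ of degree at most $m$. Taking $f=\prod_j(s+v_j)$ gives $\sum_i\nu_i=1$. Taking $f=P$ gives $\sum_i\nu_iF(s_i)=\cosh G$. Since $\nu_i$ has sign $(-1)^{m-i}$, this means that $\|\nu\|_1=\cosh G$. By \eqref{eq:blind},
\[
G\le2m\sqrt{\frac{2u_n}{\Lambda-u_n}}\le2\sqrt{2/15}\,,
\]
so $\|\nu\|_1\le4/3$.

The rational function $\prod_j(u-v_j)/\prod_i(u+s_i)$ vanishes at infinity and has residue $\nu_i$ at $u=-s_i$. Hence
\[
\omega(u):=\sum_{i=0}^m\nu_i\frac u{u+s_i}=\frac{u\prod_{j=1}^m(u-v_j)}{\prod_{i=0}^m(u+s_i)}\,,\qquad\text{and}\qquad\omega_j=\omega(u_j)\,.
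\]
If $n\le b$, then $\omega_0=\dots=\omega_n=0$. If $n>b$, then $\omega(u)=\prod_{i=0}^bu/(u+s_i)$ is increasing. The sum in the statement then equals $\omega(u_n)$, which is at most $2^{-b-1}$ because $s_i\ge u_n$.
\end{proof}

\subsection{Weights that extrapolate all jumps at once}

On the uniform grid $w_j(s)=w(jh,s)$ for $j\ge1$, where $w(t,s):=(e^{2t}-1)/(e^{2t}-1+s)$. Let $\delta:=e^{-3\lambda}$.

\begin{lemma}\label{lem:extrapolate}
Assume $10^5hD(\lambda^2\Lambda)\le1$. The quantities in \eqref{eq:tuning}--\eqref{eq:weights} satisfy $1\le n\le10^5D(\lambda^2\Lambda)$ and
\begin{enumerate}[label=(\roman*),topsep=2pt,itemsep=0pt]
\item $|1-\sum_ja_j|\le\delta$;
\item $|1-\sum_ja_jw(t+jrh,s)|\le\delta$ for all $t\ge0$ and $s\in[0,\Lambda]$;
\item $2^{-b}\sum_j|a_j|\le\delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
The assumption gives $h\le1$ and $b\ge300\lambda$, so $X\ge1$ and $\lfloor b/24\rfloor\ge b/48\ge1$. Thus
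\[
1\le n\le m+X/m^2\le3X^{1/3}+48^2X/b^2\le10^5D(\lambda^2\Lambda)\le1/h\,.
\]
We have $x_j^2=w(jrh,\Lambda)$ with $jrh\le1$. Since $\Lambda\le e^{2t}-1+\Lambda\le\Lambda e^{2t}$,
\begin{equation}\label{eq:slope}
\frac{2e^{-2}}\Lambda\le\partial_tw(t,\Lambda)=\frac{2\Lambda e^{2t}}{(e^{2t}-1+\Lambda)^2}\le\frac{2e^2}\Lambda\qquad(0\le t\le1)\,.
\end{equation}

\emph{Accuracy for a new jump.} Apply Lemma~\ref{lem:cheb} with $s_0=0$ and $v_j=u_{jr}$. By \eqref{eq:F} and \eqref{eq:factor}, the residue of $F$ at $-v_j$ is
\[
-2v_j(1+v_j/\Lambda)\prod_{i\ne j}\frac{x_j+x_i}{x_j-x_i}=-a_jv_j\cosh G\,.
\]
Therefore $E(s):=1-\sum_ja_jw(jrh,s)$ equals $F(s)/\cosh G$. By \eqref{eq:slope} and $\sum_{j\le m}\sqrt j\ge\frac23m^{3/2}$,
\[
G\ge2\sum_jx_j\ge\frac{4\sqrt2}{3e}\sqrt{\frac{m^3rh}\Lambda}\ge4\lambda\,.
\]
So $|E|\le2e^{-4\lambda}\le\delta$ on $[0,\Lambda]$. Taking $s=0$ proves (i).

\emph{Accuracy for an old jump.} The case $t=0$ of (ii) is done. For $t>0$, let $s':=1+(s-1)e^{-2t}$, which lies in $[0,\Lambda]$ because $\Lambda\ge1$. For every $t'>0$,
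\[
\big(1-w(t,s)\big)\big(1-w(t',s')\big)=\frac s{s-1+e^{2t}}\cdot\frac{s-1+e^{2t}}{s-1+e^{2(t+t')}}=1-w(t+t',s)\,.
\]
It follows that
\[
1-\sum_ja_jw(t+jrh,s)=w(t,s)E(0)+\big(1-w(t,s)\big)E(s')\,.
\]
This is a convex combination of two values of $E$, which proves (ii).

\emph{Size of the weights.} By \eqref{eq:slope},
\[
\frac{x_j+x_i}{|x_j-x_i|}=\frac{(x_j+x_i)^2}{|x_j^2-x_i^2|}\le\frac{4e^4m}{|i-j|}\,.
\]
Also $1+v_j/\Lambda\le e^2$. Using $m^m\le e^mm!$, we get
\[
\sum_j|a_j|\le2e^2\sum_{j=1}^m\frac{(4e^4m)^{m-1}}{(j-1)!\,(m-j)!}=2e^2\frac{(8e^4m)^{m-1}}{(m-1)!}\le(8e^5)^m\le2^{11m}\,.
\]
For finite $b$, we have $m\le b/24$, so $2^{11m-b}\le2^{-b/2}\le\delta$. For $b=\infty$, (iii) is trivial.
\end{proof}

\section{THEORETICAL ANALYSIS}
\label{apx:proofs}

\subsection{Linear systems with parallel queries}

We need the usual $\sqrt\kappa\ln(1/\varepsilon)$ lower bound for randomized algorithms that make many queries at once, in polynomial dimension. The technique is standard (see Section~\ref{apx:related}), and we give a full proof.

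Let $W$ be a symmetric $p\times p$ matrix whose entries on and above the diagonal are independent centered Gaussians, of variance $2/p$ on the diagonal and $1/p$ off it. Its law is invariant under orthogonal conjugation. By \citet[Theorem~II.11]{davidson2001},
\begin{equation}\label{eq:goe}
\mathbb P(\|W\|\ge2+t)\le2e^{-pt^2/4}\qquad(t>0)\,.
\end{equation}
Fix a unit vector $e_0$, and set
\[
q:=1-5/\sqrt\kappa\in[3/4,1)\,,\qquad Q:=\tfrac14\big((1+q^2)I-qW\big)\,,\qquad x^\star:=Q^{-1}e_0\,.
\]
In one \emph{stage}, an algorithm submits a set of vectors and receives their products with $Q$.

\begin{lemma}\label{lem:parallel}
Let $r,K\ge1$ be integers with $r+1\le\frac1{10}\sqrt\kappa\ln(1/\varepsilon)$. Set
\[
N:=\lceil\sqrt\kappa\,\lambda\rceil\,,\qquad M:=(r+1)(1+rK)+N+1\,,\qquad p:=\lceil32M^2\kappa^3/\varepsilon^2\rceil\,.
\]
Let $\hat x$ be the output of a randomized algorithm that uses $r$ adaptive stages of at most $K$ vectors each. With probability at least $0.9$, both $\frac4\kappa I\preceq Q\preceq I$ and $\|\hat x-x^\star\|>\varepsilon\|x^\star\|$.
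\end{lemma}
\begin{proof}
By \eqref{eq:goe}, $\|W\|\le2+9/\kappa$ with probability at least $0.99$. On this event the eigenvalues of $Q$ are at least $\frac14((1-q)^2-9/\kappa)=4/\kappa$ and at most $\frac14((1+q)^2+9/\kappa)\le1$. Since $5/\sqrt\kappa\le\ln(1/q)\le20/(3\sqrt\kappa)$,
\begin{equation}\label{eq:q}
q^{r+1}\ge\varepsilon^{2/3}\ge2\varepsilon\,,\qquad q^N\le(\varepsilon/\kappa)^5\,.
\end{equation}
In particular $N>r+1$.

\emph{Revealing the matrix.} Fix the seed of the algorithm. We maintain an orthonormal list of vectors, each marked open or closed, starting from the single open vector $e_0$. To \emph{close} an open vector $y$, we reveal $Wy$, take its component $\zeta$ orthogonal to the list, and append $\zeta/\|\zeta\|$ as an open vector. We call this the successor of $y$.

At each stage, we first append at most $K$ open vectors so that the span of the list contains the queries. We then close, one by one, the vectors that are open at that moment. Their successors stay open. This determines all the answers of the stage. Let $e_{i+1}$ denote the successor of $e_i$. After $r$ stages, $e_r$ is open. We append at most one vector so that the span of the list contains $\hat x$, and finally close $e_r,\dots,e_{N-1}$ in turn. The list never has more than $M$ elements, and
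\begin{equation}\label{eq:orth}
\hat x\perp e_{r+1},\dots,e_N\,.
\end{equation}

At any time, let $\Pi$ be the projector onto the orthogonal complement of the closed vectors. Given all that has been revealed, $\Pi W\Pi$ has the law of $\Pi W'\Pi$ for an independent copy $W'$ of $W$. This follows by induction. Indeed, in an orthonormal basis of the range of $\Pi$ that starts with $y$, closing $y$ reveals the first column, and the remaining block is independent of it. Consequently, when $y$ is closed, the coefficients of $Wy$ on the open vectors (including $y$) are centered Gaussians of variance at most $2/p$. Also, $p\|\zeta\|^2$ is chi-squared with between $p-M$ and $p$ degrees of freedom. So $\zeta\ne0$ almost surely, and
\[
\E(\|\zeta\|-1)^2\le\E(\|\zeta\|^2-1)^2\le2/p+M^2/p^2\le3/p\,.
\]

\emph{The matrix is almost tridiagonal along $(e_i)$.} For $i<N$, write $We_i=e_{i-1}+e_{i+1}+\eta_i$, where $e_{-1}:=0$. Expand $We_i$ in the list as it stands just after $e_i$ is closed. By the symmetry of $W$, its coefficients on $e_{i-1}$ (for $i\ge1$) and on $e_{i+1}$ are both norms $\|\zeta\|$ as above. Consider any other $y$ in the list. If $y$ was closed before $e_i$ was created, then $\langle We_i,y\rangle=\langle e_i,Wy\rangle=0$. Otherwise $y$ and $e_i$ were both open when the first of them was closed, and the coefficient was then drawn as a centered Gaussian of variance at most $2/p$. Thus $\E\|\eta_i\|^2\le(2M+6)/p\le8M/p$, and
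\[
\Big(\E\Big\|\sum_{i<N}q^i\eta_i\Big\|^2\Big)^{1/2}\le\frac{\sqrt{8M/p}}{1-q}\le\frac\varepsilon{10\kappa}\,.
\]
By Markov's inequality, $\|\sum_{i<N}q^i\eta_i\|\le\varepsilon/\kappa$ with probability at least $0.99$.

\emph{Conclusion.} Assume that both events hold, and let $x^\circ:=4\sum_{i<N}q^ie_i$. Then
\[
Qx^\circ=e_0+q^{N+1}e_{N-1}-q^Ne_N-q\sum_{i<N}q^i\eta_i\,.
\]
By \eqref{eq:q}, $\|Qx^\circ-e_0\|\le2\varepsilon/\kappa$, so $\|x^\circ-x^\star\|\le\varepsilon/2\le\varepsilon\|x^\circ\|/8$. By \eqref{eq:orth} and \eqref{eq:q},
\[
\|\hat x-x^\circ\|^2\ge16\,\frac{q^{2r+2}-q^{2N}}{1-q^2}\ge3\varepsilon^2\|x^\circ\|^2\,.
\]
Hence $\|\hat x-x^\star\|\ge(\sqrt3-\frac18)\varepsilon\|x^\circ\|>\varepsilon\|x^\star\|$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\label{apx:lower}

Let $Y:=\frac1{10}\sqrt\kappa\ln(1/\varepsilon)\ge4$. Suppose that an optimizer solves all instances in $K\le(n+2)Y/2$ rounds. Then $K\ge1$, and $r:=\lceil K/(n+2)\rceil$ satisfies $r+1\le Y/2+2\le Y$. Take $p$ and $Q$ from Lemma~\ref{lem:parallel} for these $r$ and $K$.

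\paragraph{The instance.} Take $s_i$ and $\nu_i$ from Lemma~\ref{lem:cancel}. Define unit vectors $\alpha,\alpha'\in\R^{m+1}$ by $\alpha_i=\sqrt{|\nu_i|/\|\nu\|_1}$ and $\alpha'_i=\operatorname{sign}(\nu_i)\alpha_i$. In dimension $d=(m+1)p$, set
\begin{equation}\label{eq:instance}
S=\diag(s_i)\otimes I_p\,,\quad A=\alpha\otimes I_p\,,\quad Z=\alpha'^\top\otimes I_p\,,\quad H=Z^\top QZ\,,\quad c=Z^\top e_0/\kappa\,.
\end{equation}
Then $\|A\|=\|Z\|=1$ and $Zw_j(S)A=(\omega_j/\|\nu\|_1)I_p$. In particular $ZJ=\gamma I_p$ with $\gamma:=\omega_T/\|\nu\|_1\le1$. Since $u_T\ge4\Lambda$, we have $0\le1-w_T(s_i)\le1/5$, so
\[
\gamma\ge\frac1{\|\nu\|_1}-\frac15\ge\frac12\,.
\]
Whenever $\frac4\kappa I\preceq Q\preceq I$, \eqref{eq:instance} is therefore an instance, with
\begin{equation}\label{eq:solution}
\nabla^2\ell=\gamma^2Q\,,\qquad\theta^\star=\frac{x^\star}{\kappa\gamma}\,,\qquad\frac1\kappa\le\|\theta^\star\|\le\frac12\,.
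\end{equation}
With $\beta_j:=(\omega_j-\omega_{j-1})/\|\nu\|_1$, equations \eqref{eq:response}--\eqref{eq:gradient} and Lemma~\ref{lem:cancel} give
\begin{equation}\label{eq:taps}
g_k=\gamma\Big(Q\sum_{j=1}^T\beta_j\theta_{k-j}-\frac{e_0}\kappa\Big)\,,\qquad\sum_{j\le n}|\beta_j|\le2^{-b-1}\,.
\end{equation}

\paragraph{Delayed feedback.} For $\sigma\ge0$ and independent $z_k\sim\cN(0,I_p)$, consider the feedback
\begin{equation}\label{eq:delayed}
\tilde g_k:=\gamma\Big(Q\Big(\sum_{j>n}\beta_j\theta_{k-j}+\sigma z_k\Big)-\frac{e_0}\kappa\Big)\,.
\end{equation}
We claim that no optimizer receiving \eqref{eq:delayed} can reach $\|\theta_K-\theta^\star\|\le\varepsilon\|\theta^\star\|$ with probability at least $1/4$ for every $Q$ with $\frac4\kappa I\preceq Q\preceq I$.

To see this, we simulate the optimizer in stages. A first stage computes $Qz_0,\dots,Qz_{K-1}$. Given these products and the seed, $\theta_k$ depends on $Q$ only through the products $Q\theta_i$ with $i\le k-n-2$. Split $\{1,\dots,K\}$ into $r$ consecutive groups of size at most $n+2$. The iterates of a group are determined by the products for earlier groups. So $\theta_K$ can be computed with $r$ stages in total, of at most $K$ vectors each. Apply Lemma~\ref{lem:parallel} to $\hat x=\kappa\gamma\theta_K$. It shows that the spectral condition holds with probability at least $0.9$, and that the optimizer succeeds with probability at most $0.1$. Since $0.9/4>0.1$, the claim follows.

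\paragraph{Conclusion.} For $\sigma=0$, \eqref{eq:taps} gives $\|\tilde g_k-g_k\|\le2^{-b}\max_{i\le k}\|\theta_i\|$. The adversary may therefore send $\tilde g_k$, and the claim contradicts our assumption on the optimizer.\qed

\begin{remark}[Other samplers]
For $b=\infty$, the proof applies to any sampler whose step $j$ adds centered noise to a fixed linear combination of $Y_j$ and $s_\theta(Y_j,t_j)$, provided that $J=f(S)A$ with $|f-1|\le1/5$ on $[0,\Lambda]$. This form includes Euler steps for the reverse SDE and for the probability flow ODE. The weight of step $j$ is then a rational function of $s$ that vanishes at infinity and has at most simple poles at $-u_1,\dots,-u_j$. It is a combination of $w_1,\dots,w_j$, so $\nu$ cancels it for $j\le n$.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:upper}}
\label{apx:upper}

Algorithm~\ref{alg:main} uses $N(2n+1)$ rounds, which is within the stated bound by Lemma~\ref{lem:extrapolate}. Since $o+n<L$, all readings of a block are available before the next block starts. It remains to bound the error.

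\paragraph{Error of the predicted gradient.} Let $\Delta_l:=\vartheta_l-\vartheta_{l-1}$. For $k$ in block $i$, summation by parts in \eqref{eq:response} gives
\[
y_k=\sum_{l=1}^iw_{\min(k-lL,\,T)}(S)A\Delta_l\,.
\]
For a fixed $l$, the readings of block $i$ have $k-lL=k_0+jr$, where $k_0:=(i-l)L+o$. By the choice of $o$, either $k_0\ge T$ or $k_0+n\le T$. Indeed, write $T=T_1L+T_2$ with $0\le T_2<L$. If $T_2\ge n$, then $o=0$, and the two cases are $i-l>T_1$ and $i-l\le T_1$. If $T_2<n$, then $o=T_2$, and they are $i-l\ge T_1$ and $i-l<T_1$.

In both cases,
\[
\Big|\sum_ja_jw_{\min(k_0+jr,\,T)}(s)-w_T(s)\Big|\le2\delta\qquad(0\le s\le\Lambda)\,.
\]
For $k_0\ge T$ this follows from Lemma~\ref{lem:extrapolate}(i). For $k_0+n\le T$ it follows from part (ii) and from $1-w_T(s)\le\Lambda e^{-2\tau}\le\delta$.

Now $\nabla\ell(\vartheta_i)=J^\top\big(Hw_T(S)A\sum_{l\le i}\Delta_l-c\big)$, and $\|J^\top c\|=\|\nabla^2\ell\;\theta^\star\|\le\|\theta^\star\|$. We use part (i) for the constant term and part (iii) for the feedback errors. This gives
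\begin{equation}\label{eq:graderror}
\|\bar g_i-\nabla\ell(\vartheta_i)\|\le\delta\Big(2\sum_{l\le i}\|\Delta_l\|+\|\theta^\star\|+\max_{l\le i}\|\vartheta_l\|\Big)\,.
\end{equation}

\paragraph{Heavy ball with errors.} Let $\eta_i:=\bar g_i-\nabla\ell(\vartheta_i)$ and $z_i:=\vartheta_i-\theta^\star$. Then
\[
z_{i+1}=\rho Vz_i-\rho^2z_{i-1}-(1+\rho)^2\eta_i\,,\qquad V:=\frac{(1+\rho^2)I-(1+\rho)^2\nabla^2\ell}\rho\,.
\]
Since $(1+\rho)^2=\kappa(1-\rho)^2$, we have $\|V\|\le2$. Define $U_{-1}=0$, $U_0=I$ and $U_{i+1}=VU_i-U_{i-1}$. An eigenvalue $2\cos\phi$ of $V$ gives the eigenvalue $\sin((i+1)\phi)/\sin\phi$ of $U_i$, so $\|U_i\|\le i+1$. As $z_{-1}=z_0$,
\[
z_i=\rho^i(U_i-\rho U_{i-1})z_0-(1+\rho)^2\sum_{l<i}\rho^{i-1-l}U_{i-1-l}\,\eta_l\,.
\]
Using $\sum_{l\ge0}(l+1)\rho^l=(1-\rho)^{-2}$, we obtain
\begin{equation}\label{eq:hb}
\|z_i\|\le(2i+1)\rho^i\|\theta^\star\|+\kappa\max_{l<i}\|\eta_l\|\,.
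\end{equation}

\paragraph{Conclusion.} We show by induction that $\|\vartheta_i\|\le2\sqrt\kappa\|\theta^\star\|$ for $i\le N$. Suppose that this holds up to some $i<N$. Then \eqref{eq:graderror} gives, for $l\le i$,
\[
\kappa\|\eta_l\|\le\kappa\delta\big(8N\sqrt\kappa+1+2\sqrt\kappa\big)\|\theta^\star\|\le20\kappa^2\lambda\Big(\frac\varepsilon\kappa\Big)^3\|\theta^\star\|\le\frac\varepsilon2\|\theta^\star\|\,.
\]
For every $l$ we have $(2l+1)\rho^l\le2/(1-\rho)=\sqrt\kappa+1$. So \eqref{eq:hb} yields $\|\vartheta_{i+1}\|\le(\sqrt\kappa+3)\|\theta^\star\|$, which completes the induction. Finally, $\rho\le e^{-2/\sqrt\kappa}$ and $N+1\le\sqrt\kappa\,e^{N/\sqrt\kappa}$, so
\[
(2N+1)\rho^N\le2\sqrt\kappa\,e^{-\lambda}\le\varepsilon/10\,.
\]
By \eqref{eq:hb}, $\|\vartheta_N-\theta^\star\|\le\varepsilon\|\theta^\star\|$.\qed

\subsection{Proof of Corollary~\ref{cor:main}}

\paragraph{Lower bound.} The assumption on $\tau$ implies $u_T\ge4\Lambda$. Let
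\begin{equation}\label{eq:n}
n:=\big\lfloor\min(D(\Lambda),1/h)/128\big\rfloor\,.
\end{equation}
Then $nh\le1/128$, so $n\le T$ and $u_n\le4nh$. Moreover, $64n\le(\Lambda/h)^{1/3}$ or $64n\le\Lambda/(hb^2)$. In the first case $16n^2u_n\le\Lambda$, and in the second $16b^2u_n\le\Lambda$. So \eqref{eq:blind} holds, and Theorem~\ref{thm:lower} applies with $n+2\ge\min(D(\Lambda),T/\tau)/128$.

\paragraph{Upper bound.} If $10^5hD(\lambda^2\Lambda)\le1$, then $D(\lambda^2\Lambda)\le T$ and Theorem~\ref{thm:upper} applies. Otherwise $T\le10^5\tau D(\lambda^2\Lambda)$, and it suffices to imitate the nested loop. Hold each $\vartheta_i$ for $T+1$ rounds and let $\bar g_i$ be the last feedback of the block. Since $2^{-b}\le\delta$, inequality \eqref{eq:graderror} holds, and the rest of Section~\ref{apx:upper} is unchanged. This takes $N(T+1)$ rounds.

The expression for the speed-up follows from $h=\tau/T$ and $1\le\ln(1/\varepsilon)\le\lambda\le\tau$.\qed

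\subsection{Proof of Theorem~\ref{thm:batch}}

Let $b:=\lceil\log_4\big(\varrho^2BK(1+1/u_1)\big)\rceil\ge1$. The assumption $u_T\ge4\Lambda$ gives $\tau\ge1/2$, so $1/u_1\le T$ and $b\lesssim\ln(2\varrho BKT)$. Define $n$ by \eqref{eq:n} with this $b$. As above, $n\le T$ and \eqref{eq:blind} holds. Since $n+2\ge T/(128\tau b^2)$, it suffices to show that $K>(n+2)Y/2$, with $Y$ as in Section~\ref{apx:lower}.

Suppose not, and consider the instances \eqref{eq:instance}. We have $K\le(T+2)Y/2$ and $m\le T$, so their dimensions are bounded by a fixed power of $\kappa T/\varepsilon$. By \eqref{eq:solution}, the optimizer must solve them.

By Lemma~\ref{lem:response}, the output covariance has the form $\diag(C_i)\otimes I_p$. The noise of the last step ensures that $C_i\ge1-e^{-2t_1}=u_1/(1+u_1)$. The batch feedback is therefore
\[
\hat g_k=\gamma\Big(Q\Big(\sum_{j=1}^T\beta_j\theta_{k-j}+\sigma z_k\Big)-\frac{e_0}\kappa\Big)\,,\qquad\sigma^2=\frac1B\sum_i\alpha_i^2C_i\ge\frac1{B(1+1/u_1)}\,.
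\]
Each $z_k$ is standard Gaussian and depends only on the noise driving batch $k$. It is thus independent of the seed and of all earlier feedback.

Given the past, the Gaussian vectors multiplied by $Q$ here and in \eqref{eq:delayed} both have covariance $\sigma^2I_p$. By \eqref{eq:taps}, their means differ by at most $2^{-b-1}\varrho$. By the chain rule over rounds $0,\dots,K-1$, the Kullback--Leibler divergence between the two joint laws of the seed and the feedback is at most
\[
K\,\frac{4^{-b-1}\varrho^2}{2\sigma^2}\le\frac18\,.
\]
By Pinsker's inequality, their total variation distance is at most $1/4$. So under \eqref{eq:delayed} the optimizer succeeds with probability at least $1/4$ for every $Q$ with $\frac4\kappa I\preceq Q\preceq I$. This contradicts the claim of Section~\ref{apx:lower}.\qed

\subsection{Proof of Theorem~\ref{thm:lti}}

It is enough to treat $0<\rho<1$.

\paragraph{A zero close to $1$.} Take $S=\diag(1,0)$, $A=(\sqrt{2/3},\sqrt{1/3})^\top$ and $Z=(\sqrt{2/3},-\sqrt{1/3})$. Let $a:=e^{-2h}$ and $\beta_j:=Z(w_j(S)-w_{j-1}(S))A$. Since $w_j(1)=1-a^j$ and $w_j(0)=1$ for $j\ge1$,
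\[
\beta(z):=\sum_{j=1}^T\beta_jz^j=\frac z3\Big(2(1-a)\frac{1-(az)^T}{1-az}-1\Big)\,.
\]
We have $\gamma:=\beta(1)=(1-2e^{-2\tau})/3\ge1/4$. At $z=2-e^{2h}\in(0,1)$, we have $1-az=2(1-a)$, so $\beta(z)<0$. Hence $\beta$ has a zero $z_0\in(0,1)$ with $1-z_0\le e^{2h}-1\le3h$.

For $\chi\in[1/\kappa,1/16]$, set $H=(\chi/\gamma^2)Z^\top Z$ and $c=(\chi/\gamma)Z^\top$. This is an instance with $\ell''=\chi$, $\theta^\star=1$ and $g_k=\chi\big(\gamma^{-1}\sum_j\beta_j\theta_{k-j}-1\big)$.

\paragraph{Gain margin.} Let $\mathsf P(z):=1+\sum_i\mathsf p_iz^i$, $\mathsf Q(z):=\sum_i\mathsf q_iz^i$ and $\Theta(z):=\sum_{k\ge0}\theta_kz^k$. The polynomial $\mathsf Q$ is nonzero, since otherwise the iterates stay at $0$. Equation \eqref{eq:lti} reads
\[
\mathsf P\,\Theta+\chi\,\mathsf Q\Big(\frac{\beta\,\Theta}\gamma-\frac1{1-z}\Big)=0\,.
\]
Therefore
\[
\frac{(1-z)\Theta(z)\beta(z)}\gamma=\frac\chi{\chi-\Phi(z)}\,,\qquad\text{where }\Phi:=-\frac{\gamma\,\mathsf P}{\beta\,\mathsf Q}
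\]
does not depend on $\chi$. By assumption, $\Theta(z)-1/(1-z)$ is holomorphic in the disk $|z|<1/\rho$. So the left side is holomorphic there, equals $1$ at $z=1$, and vanishes at $z_0$. It follows that $\Phi$ omits $[1/\kappa,1/16]$ in this disk, and that $\Phi(1)=0$ and $\Phi(z_0)=\infty$. The principal square root
\[
\Xi:=\sqrt{\frac{1/16-\Phi}{1/\kappa-\Phi}}
\]
is then holomorphic in the disk and has positive real part, with $\Xi(z_0)=1$ and $\Xi(1)=\sqrt\kappa/4$. The Schwarz--Pick lemma gives
\[
\frac{\sqrt\kappa}4\le\frac{1+\rho}{1-\rho}\cdot\frac{1-\rho z_0}{1+\rho z_0}\le2+\frac{2(1-z_0)}{1-\rho}\le2+\frac{6h}{1-\rho}\,.
\]
Since $\sqrt\kappa\ge16$, we conclude that $1-\rho\le48h/\sqrt\kappa$.\qed

\section{ADDITIONAL RELATED WORK}
\label{apx:related}

\paragraph{Analysis of the queue.} The closest result is Proposition~4.8 of \citet{marion2025}, on gradient flow for one Gaussian of unit variance. We know of no earlier lower bound for the queue with exact scores, nor of an optimizer with a proved polynomial speed-up for unknown unequal variances. Gaussian targets have also served to obtain sharp sampling rates. In particular, \citet{perbost2026} exploit telescoping of the kind used in Lemma~\ref{lem:response}. Work on parallel diffusion sampling \citep{shih2023,kou2026} concerns the number of rounds needed to produce a sample from a fixed score, whereas our parameter changes during sampling.

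\paragraph{Delayed and pipelined optimization.} \citet{arjevani2020} show that a fixed delay $n$ forces of order $n\sqrt\kappa\ln(1/\varepsilon)$ rounds on quadratics, for methods that stay in the span of past gradients. \citet{colin2019} prove a lower bound linear in the depth of a computation graph, whose layers are chosen adversarially. Here the layers must be the denoising steps of an exact score. Theorem~\ref{thm:upper} shows that a bound linear in $T$ is false for this class, and Lemma~\ref{lem:cancel} identifies the delay that can still be forced.

\paragraph{Randomized lower bounds for linear systems.} For sequential queries, such bounds are due to \citet{simchowitz2018}, \citet{braverman2020}, \citet{derezinski2026} and \citet{shamir2026}. The idea of conditioning a random matrix on past queries is used in the first two, and the nearly tridiagonal form of a Gaussian matrix goes back to \citet{trotter1984}. Lemma~\ref{lem:parallel} adapts these ideas to parallel queries, and we claim no novelty for it.

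\paragraph{Tools from approximation and control.} Rational functions with prescribed poles that deviate least from zero were studied by Chebyshev and Markov \citep[see][]{borwein1995}. The principle that the order of a stable extrapolation should be proportional to the number of accurate digits appears in \citet{demanet2019}. The second half of the proof of Theorem~\ref{thm:lti} is the argument of \citet{tannenbaum1980}, whose link with first-order methods is developed by \citet{wu2024}. What is specific to the queue is the zero at distance $O(h)$ from $1$.

\end{document}
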